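# Iterated Minimax Linear Estimation in Misspecified Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semiparametric regression models are usually approximations, so the parameters fitted in them are functionals of a population loss minimizer. Standard theory for such parameters requires that a Riesz representer be estimable at some rate. We show that this requirement can be dropped. If the loss is smooth and strongly convex and its minimizer lies in a class with a finite entropy integral, continuous linear functionals of the minimizer can be estimated efficiently, however wrong the model and however rough the representer. For least squares we also show that misspecification raises the minimax risk for a linear functional by at most a constant factor, at every sample size. The augmented minimax linear estimator, which is efficient when the model is correct, can fail to be $\sqrt n$-consistent when it is not.

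## 1 Introduction

Consider an i.i.d. sample $O_1,\dots,O_n\sim P$ with covariates $Z_i$, a loss $\ell$, and a linear space $\mathcal S$ of functions of $z$ that serves as a working model. Our goal is to estimate

$$\psi(m)=\mathbb E\,h(O,m)\quad\text{at}\quad m=\operatorname*{argmin}_{f\in\mathcal S}\ \mathbb E\,\ell(O,f(Z)),\tag{1}$$

where $h(o,\cdot)$ is linear. We do not assume that the working model is correct. Our main result is that regularity of $m$ suffices for efficient estimation, with no regularity of the Riesz representer.

Hirshberg and Wager (2021) proved this for squared loss when $\mathcal S$ contains the conditional mean of the outcome. They left the misspecified case open in their Remark 3. That case includes the following estimands.

**Example 1** (Average partial effect). Fit $\mu(x)+w\tau(x)$ to an outcome $Y$ by least squares, and let $\psi(m)=\mathbb E\,\tau(X)$. Whether or not the response is linear in $w$, this equals $\mathbb E[\operatorname{Cov}(W,Y\mid X)/\operatorname{Var}(W\mid X)]$ (Graham and Pinto, 2022).

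**Example 2** (Additive adjustment). Fit $\alpha w+\sum_j f_j(x_j)$ by least squares, ignoring interactions, and let $\psi(m)=\alpha$. The representer is proportional to the residual of $W$ from its best additive approximation, which may be arbitrarily rough.

**Example 3** (Generalized additive models). Fit the index of Example 2 by logistic or Poisson regression, so that $\alpha$ is an adjusted log odds ratio or log rate ratio. Both the link and additivity may be wrong.

### 1.1 Estimating Evaluable Functionals of a Projection

To see the difficulty, take squared loss and a known functional $\psi$, and let $m$ lie in an absolutely convex set $\mathcal F\subseteq\mathcal S$. A fixed function $g\in\mathcal S$ satisfies $\mathbb E[g(Z)Y]=\mathbb E[g(Z)m(Z)]$. The mean squared error of $n^{-1}\sum_i g(Z_i)Y_i$ is therefore bounded by

$$\sup_{f\in\mathcal F}\{\psi(f)-\mathbb E[g(Z)f(Z)]\}^2+\delta^2\,\mathbb E\,g(Z)^2,\qquad \delta\asymp n^{-1/2}.\tag{2}$$

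Minimax linear weights minimize the sample version of (2). If the model is correct this is enough, because $Y-m(Z)$ has mean zero given the design. Otherwise the residual is orthogonal only to fixed functions in $\mathcal S$, and weights fitted to the sample are correlated with it. Applying the fitted function to new observations removes the correlation, but sample balance does not carry over to them.

We therefore need a function in $\mathcal S$ that nearly minimizes (2) itself. We show that one can be found from $n$ observations, at the cost of a universal constant factor.

### 1.2 Definitions

We write $Pf=\mathbb Ef(O)$, $P_N$ for an average over $N$ observations, $\|\cdot\|_p$ for the $L_p(P)$ norm, and $\|\cdot\|=\|\cdot\|_2$. We assume throughout that suprema and near-optimal choices are measurable.

We measure the size of an absolutely convex class $\mathcal F$ by a constant $J$ such that, for independent random signs $\epsilon_i$ and all finite sequences $(c_i,z_i)$,

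$$\mathbb E\sup_{f\in\mathcal F}\Big(\sum_i\epsilon_ic_if(z_i)\Big)^2\le J^2\sum_ic_i^2.\tag{3}$$

By Dudley's bound, (3) holds whenever $\mathcal F$ is uniformly bounded with a finite uniform entropy integral. It also holds for the unit ball of any reproducing kernel Hilbert space with a bounded kernel. It implies $|f|\le J$ on $\mathcal F$ and, by symmetrization,

$$\mathbb E\sup_{f\in\mathcal F}\{(P_N-P)[gf]\}^2\le 4J^2\|g\|^2/N\quad\text{for all } g\in L_2(P).\tag{4}$$

Let $H(t)$ be the logarithm of the $t$-covering number of $\mathcal F$ in supremum norm. For non-quadratic losses we will use the condition

$$\int_0^1\sqrt{H(t)}\,dt<\infty,\tag{5}$$

which implies both (3) and the Donsker property.

### 1.3 Setting

Let $\mathcal F$ be absolutely convex, and let $\mathcal S$ be the closure of its span in $L_2(P)$. Write $\rho=-\partial_t\ell(o,t)$ and $a=\partial_t^2\ell(o,t)$, and abbreviate $\rho_f(o)=\rho(o,f(z))$ and $a_f(o)=a(o,f(z))$.

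We assume that $0<\kappa\le a\le1$ and that $a$ is $K$-Lipschitz in $t$. This restricts the loss only on $[-J,J]$, since we may rescale it and continue it quadratically outside that interval. We also assume that

$$m\in\mathcal F,\qquad P[f\rho_m]=0\ \text{ for all } f\in\mathcal S,\qquad \mathbb E[\rho_m^2\mid Z]\le\sigma^2.\tag{6}$$

The middle condition is the first-order condition for (1). Finally, $\psi$ is $L_2(P)$-continuous on $\operatorname{span}\mathcal F$. It then has a unique Riesz representer $\gamma\in\mathcal S$, defined by $P[a_m\gamma f]=\psi(f)$.

Our estimator splits the sample into five equal folds, with averages $P_{(1)},\dots,P_{(5)}$, and uses one fold for each step.

1. Fit a pilot $\hat m\in\mathcal F$, and set $\hat a=a_{\hat m}$.
2. Let $\tilde\gamma$ minimize $P_{(2)}[\hat ag^2-2h(\cdot,g)]$ over $g\in n^{1/8}\mathcal F$, to within $1/n$.
3. Record the imbalance $L(f)=P_{(3)}[h(\cdot,f)-\hat a\tilde\gamma f]$.
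4. Apply the rule of Section 2.2 to $L$ and $\hat a$, obtaining $\hat g\in\operatorname{span}\mathcal F$.
5. Compute $P_{(3)}[h(\cdot,\hat m)+\tilde\gamma\rho_{\hat m}]+P_{(5)}[\hat g\rho_{\hat m}]$.

The estimator $\hat\psi$ averages this quantity over the five cyclic shifts of the folds.

**Theorem 1.** *In the setting above, let $\mathcal F$ satisfy (3). Suppose that $\mathcal F$ and $h(\cdot,\mathcal F)$ are Donsker, that $h(\cdot,\mathcal F)$ is pointwise bounded, and that $\sup\{\|h(\cdot,f)\|:f\in\mathcal F,\ \|f\|\le r\}\to0$ as $r\to0$. If*

$$K\|\hat m-m\|_4^2=o_P(n^{-1/2}),\tag{7}$$

*then*

$$\hat\psi-\psi(m)=\frac1n\sum_{i=1}^n\iota(O_i)+o_P(n^{-1/2}),\qquad \iota=h(\cdot,m)-\psi(m)+\gamma\rho_m.\tag{8}$$

*A pilot satisfying (7) exists, with no further condition on $P$, if either the loss is quadratic or $\mathcal F$ satisfies (5).*

*If $f\mapsto h(\cdot,f)$ is $L_2(P)$-continuous, an estimator satisfying (8) is regular and efficient in the nonparametric model.*

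For quadratic loss $K=0$, and we may take $\hat m=0$. For other losses the pilot is given by Theorem 4.

**Remark 1.** The theorem asks nothing of $\gamma$ beyond square integrability. It needs no covariate density, and no smoothness of the misspecification $\mathbb E[\rho_m\mid Z]$. In Examples 1–3 with bounded regressors, (5) holds when each unknown component is Hölder of order $s>d/2$ in its $d$ arguments.

The exponent $d/2$ is a barrier even in correct models. For a mean with outcomes missing at random, with a regression of smoothness $s$ and an inverse propensity of smoothness $s'$, no estimator is uniformly $\sqrt n$-consistent when $s+s'<d/2$ (Robins et al., 2009).

**Remark 2.** Take squared loss and $\hat m=0$, and let $h$ depend on $o$ only through $z$. Then $\hat\psi$ is a weighted sum of outcomes whose weights depend only on the covariates. Rescaling $Y$ shows that (8) holds for every $m\in\operatorname{span}\mathcal F$, so the size of $m$ need not be known.

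**Remark 3.** Our results describe what is statistically possible. The constants are very large, and the pilot for non-quadratic losses searches over nets. Also, for correct models and squared loss, Hirshberg and Wager allow Donsker classes that violate (3), provided $\gamma\mathcal F$ is Donsker. We do not cover those classes.

### 1.4 Comparison with Double-Robust Estimation

The influence function in (8) is standard. Sieve and penalized estimators attain it under approximation conditions on $\gamma$ (Newey, 1994; Shen, 1997). Debiased estimators attain it under a product condition such as $\|\hat m-m\|\,\|\hat\gamma-\gamma\|=o_P(n^{-1/2})$; see Chernozhukov, Newey and Singh (2022) for projections and van der Laan et al. (2025) for general losses. With a nonparametric rate for $\hat m$, this typically requires a polynomial rate for $\hat\gamma$.

Weaker conditions are known under specific structure. Liu et al. (2017) and Newey and Robins (2018) treat functionals of conditional means in Hölder classes. Bradic et al. (2019) treat approximately sparse regressions and representers. Chang, Kuchibhotla and Rinaldo (2023) and Chang and Kuchibhotla (2026) debias linear projections with fewer regressors than observations. For misspecified sparse regression with random design, Bühlmann and van de Geer (2015) assume a sparse representer. Theorem 1 uses no basis, sparsity or eigenvalue condition.

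### 1.5 Comparison with Minimax Linear and Balancing Estimators

Donoho (1994) showed that a modulus of continuity governs the minimax risk for linear functionals in Gaussian models. Corollary 3 extends this principle to misspecified regression with an unknown design.

The analyses of Hirshberg and Wager (2021) and Kong (2025) rely on residuals with conditional mean zero. Gu et al. (2026) extend sample balancing to general learners with no model for the representer. Their bound includes the approximation error of the regression class, which does not vanish in our setting.

Our construction borrows several ideas. Correcting a residual on successive fresh batches is the golfing scheme of Gross (2011). Stepping along a violated constraint is familiar from boosting for multicalibration (Hébert-Johnson et al., 2018). Overlapping subsamples were used by Simon (2015) and Hanneke (2016) to improve logarithmic factors in PAC learning, and Lemma 6 adapts Hanneke's recursion to second moments. The pilot uses pairwise tests (Birgé, 1983) computed by medians of means (Lugosi and Mendelson, 2020).

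## 2 Estimating Linear Functionals of Loss Minimizers

The argument has three steps.

**Step 1.** We find a function in $\operatorname{span}\mathcal F$ that balances a given functional in the population. Each round of an iteration removes a fixed fraction of the remaining imbalance.

**Step 2.** We apply this to the imbalance left by $\tilde\gamma$. Consistency of $\tilde\gamma$, at any rate, makes the modulus of that functional $o_P(n^{-1/2})$. Correcting it therefore adds no variance to first order.

**Step 3.** For non-quadratic losses we control the linearization error. A good pilot gives good estimates of linear functionals, and those estimates give a better pilot at a larger sample size. An induction closes the loop.

All proofs are in the appendices.

### 2.1 Finite sample results

Let $a(o)\in[0,1]$ be a known function, and let $L$ be any linear functional that is bounded on $\mathcal F$. Define

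$$\|f\|_a^2=P[af^2],\qquad I(g)=\sup_{f\in\mathcal F}\{L(f)-P[agf]\},$$

$$\omega(\delta)=\sup\{L(f):f\in\mathcal F,\ \|f\|_a\le\delta\}.$$

Convexity gives $\omega(c\delta)\le c\,\omega(\delta)$ for $c\ge1$.

**Theorem 2.** *Let $\mathcal F$ satisfy (3), and set $\delta=J/\sqrt n$. From $n$ observations, the rule of Section 2.2 returns $\hat g\in\operatorname{span}\mathcal F$ such that, for every $P$ and a universal constant $C$,*

$$\mathbb E\big[I(\hat g)^2+\delta^2\|\hat g\|_a^2\big]\le C\,\omega(\delta)^2\le 2C\inf_{g\in L_2(P)}\big\{I(g)^2+\delta^2\|g\|_a^2\big\}.$$

It matters that there is no logarithmic factor. In Step 2 the modulus can be $o_P(n^{-1/2})$ by an arbitrarily small margin, so the argument could not absorb one.

**Corollary 3.** *Take squared loss, a known linear functional $\psi$ bounded on $\mathcal F$, and $J\ge\sigma>0$ satisfying (3). There is an estimator from $2n$ observations, linear in the outcomes, such that every $P$ satisfying (6) has*

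$$\mathbb E\{\hat\psi-\psi(m)\}^2\le C\,\omega(J/\sqrt n)^2\le C'(J/\sigma)^2R^*(P_Z).$$

*Here $\omega$ is defined with $L=\psi$ and $a=1$, and $C,C'$ are universal. $R^*(P_Z)$ is the minimax mean squared error over $f\in\mathcal F$ when the design law $P_Z$ is known and $Y\mid Z\sim N(f(Z),\sigma^2)$.*

The corollary does not require continuity of $\psi$. It covers, for example, the value of an additive component at a point.

### 2.2 Constructing the weights

Set $\eta=1/200$ and $\theta=1-\eta/8$. Let $N_j=\lfloor(1-\theta)\theta^jn/2\rfloor$, and let $T$ be the first $j\ge0$ with $N_j<10$. For $j<T$ put $\delta_j=16J/(\eta\sqrt{N_j})$.

Start from $L_0=L$ and $\beta_0=0$. Round $j<T$ uses two fresh batches of $N=N_j$ observations and proceeds as follows.

*Subsamples.* Let $n_l=\lfloor(N/8)(4/5)^l\rfloor$, and let $k$ be the last $l$ with $n_l\ge1$. From the first batch take disjoint blocks $B_{l,0},B_{l,1}$ of size $n_l$, for $l=1,\dots,k$. For $s\in\{0,1\}^k$, let $Q_s$ put mass $a(O_i)/N$ on each observation in $\bigcup_lB_{l,s_l}$.

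*Search.* For each $s$, choose $f_s\in\mathcal F$ attaining at least half the supremum of $(L_j(f)-\beta_j)_+^2/(Q_sf^2+\delta_j^2)$. The choice is made by a fixed rule that sees the batch only through $Q_s$. Set

$$t_s=\frac{(L_j(f_s)-\beta_j)_+}{Q_sf_s^2+\delta_j^2},\qquad u_j=\frac{\eta}{2^k}\sum_st_sf_s,\qquad r_j=\frac{\eta\delta_j}{2^k}\sum_st_s.$$

*Update.* With $P'_j$ the average over the second batch, set

$$L_{j+1}(f)=L_j(f)-P_j'[au_jf],\qquad\beta_{j+1}=\beta_j+\delta_jr_j.$$

The output is $\hat g=\sum_{j<T}u_j$. When $\beta_j=0$, an exact search solves the dual of the minimax linear weighting problem. The slack $\beta_j$ records imbalance that later rounds no longer try to remove. Since $2^k\le N^{3.2}$, the rule solves polynomially many convex problems.

### 2.3 Regression adjustments for general losses

A square-integrable representer multiplies the squared error of the pilot, which is why (7) involves the $L_4$ norm. Under misspecification we cannot improve a fit locally by reweighting the loss, because reweighting changes the minimizer. Theorem 2 provides another route.

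**Theorem 4.** *Suppose the loss is as in Section 1.3 and that (5) and (6) hold. There is an estimator $\hat m\in\mathcal F$, depending only on the data, $\ell$, $\mathcal F$ and $J$, with $\|\hat m-m\|_4=o_P(n^{-1/4})$.*

## 3 The Average Partial Effect in a Misspecified Conditionally Linear Model

We now show that sample balance can fail. Let $X$ take values $x=1,2,\dots$ with probabilities $c_0x^{-9/8}$. Let $W$ be independent of $X$ and uniform on $\{1,2\}$. Set

$$Y=W\tau(X)+\xi(W),\qquad\tau(x)=-x^{-3/4}/3,\qquad\xi(1)=2,\quad\xi(2)=-1.$$

Take $\mathcal F=\{w\,q(x):\sum_xx^{1/4}q(x)^2\le1\}$ and $h(z,wq)=q(x)$. Because $\mathbb E[W\xi(W)]=0$, the projection is $m=w\tau(x)\in\mathcal F$. The representer is the bounded function $2w/5$.

Each $q$ above has $O(t^{-8/5})$ coordinates exceeding $t$ in magnitude, all at $x\le t^{-8}$. Hence $H(t)=O(t^{-8/5}\log(1/t))$, and Theorem 1 applies.

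The augmented minimax linear estimator with penalty $\lambda>0$ is

$$\hat\psi_{AML}=\frac1n\sum_i\big[h(Z_i,\hat m)+\hat\gamma_i\{Y_i-\hat m(Z_i)\}\big],$$

$$\hat\gamma=\operatorname*{argmin}_{g\in\mathbb R^n}\ \sup_{f\in\mathcal F}\Big\{\frac1n\sum_i[g_if(Z_i)-h(Z_i,f)]\Big\}^2+\frac{\lambda}{n^2}\sum_ig_i^2.$$

**Proposition 5.** *In this example, $\sqrt n\{\hat\psi_{AML}-\psi(m)\}\to\infty$ in probability in each of the following cases:*

*(a) $\hat m=m$ and $\lambda$ is fixed;*

*(b) $\hat m=m\,1\{x\le\sqrt n\}$ and $\lambda=\lambda_n$ is any positive sequence.*

Thus the usual tuning fails even with a perfect regression adjustment. In case (b), $\hat m-m\in\mathcal F$ and $\|\hat m-m\|\asymp n^{-13/32}$, yet no tuning works.

## Appendix A. Proof of Finite Sample Results

In Sections A.1–A.3, $\langle f,g\rangle=P[afg]$ and $\|\cdot\|=\|\cdot\|_a$. Since $a^2\le a$, inequality (4) gives

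$$\mathbb E\sup_{f\in\mathcal F}\{(P_N-P)[auf]\}^2\le4J^2\|u\|^2/N.\tag{9}$$

In Sections A.1 and A.2 we condition on earlier rounds and drop the index $j$. Put

$$v_s=t_s^2(Q_sf_s^2+\delta^2)=t_s\{L(f_s)-\beta\},\qquad V=\mathbb Ev_s.$$

The number $V$ is finite because $L$ is bounded on $\mathcal F$. It does not depend on $s$ because the subsamples are identically distributed.

### A.1 Averaging over subsamples

A single $t_sf_s$ may be much larger in the population than on its own subsample. The average cannot be.

**Lemma 6.** $\mathbb E[\|u\|^2+r^2]\le\eta V$.

*Proof.* For a binary string of length $l$, average $t_sf_s$ over all $s$ that extend it. Let $A_l$ be the largest expected squared norm of such an average. Then $\mathbb E\|u\|^2=\eta^2A_0$.

Fix a string of length $l-1$, and let $U,U'$ be the averages for its extensions by $0$ and by $1$. Let $P_B$ be the average over $B_{l,1}$, and put $\pi_l=n_l/N\ge(4/5)^l/16$.

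The function $U$ is independent of $B_{l,1}$, so $\mathbb EP_B[aU^2]\le A_l$. Every subsample entering $U'$ contains $B_{l,1}$, so convexity gives $\mathbb EP_B[aU'^2]\le V/\pi_l$. Moreover $U'\in\bar t\mathcal F$, where $\bar t$ averages the corresponding $t_s$ and satisfies $\mathbb E\bar t^2\le V/\delta^2$.

By Cauchy–Schwarz, (9) conditionally on $U$, and $\delta\ge2J/\sqrt N$,

$$\begin{aligned}\mathbb E\langle U,U'\rangle&\le\mathbb EP_B[aUU']+\mathbb E\Big[\bar t\sup_{f\in\mathcal F}|(P-P_B)[aUf]|\Big]\\&\le\sqrt{A_lV/\pi_l}+\frac{\sqrt V}{\delta}\,2J\sqrt{A_l/n_l}\ \le\ 2\sqrt{A_lV/\pi_l}.\end{aligned}$$

Expanding $\|(U+U')/2\|^2$ gives

$$A_{l-1}\le\tfrac12A_l+\sqrt{A_lV/\pi_l}\le\tfrac23A_l+\frac{3V}{2\pi_l}\le\tfrac23A_l+24(5/4)^lV.$$

At the last level, $A_k\le J^2V/\delta^2\le NV/4$, while $n_{k+1}=0$ implies $(2/3)^k\le(4/5)^k<10/N$. Therefore

$$A_0\le\tfrac52V+30V\sum_{l\ge1}(5/6)^{l-1}\le183V.$$

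Also $\mathbb Er^2\le\eta^2V$, and $184\eta^2\le\eta$. ∎

### A.2 Contraction in one round

We measure the remaining imbalance by

$$\nu(L,\beta,\delta)=\sup_{f\in\mathcal F}\frac{(L(f)-\beta)_+}{(\|f\|^2+\delta^2)^{1/2}}.$$

**Lemma 7.** *Let $\nu=\nu(L,\beta,\delta)$, and let $(L',\beta')$ be the updated pair. Then*

$$\mathbb E[\|u\|^2+r^2]\le\nu^2\qquad\text{and}\qquad\mathbb E\,\nu(L',\beta',\delta)^2\le\theta^2\nu^2.$$

*Proof.* Work in the Hilbert space $L_2(aP)\oplus\mathbb R$. The function $L(f)-\beta-\langle x,(f,\delta)\rangle$ is affine in $f\in\mathcal F$. It is affine and weakly continuous in $x$ on the weakly compact ball $\|x\|\le\nu$. For each $f$, its minimum over that ball is at most zero. By the minimax theorem (Fan, 1953), a single $x$ with $\|x\|\le\nu$ satisfies

$$L(f)-\beta\le\langle x,(f,\delta)\rangle\quad\text{for all }f\in\mathcal F.\tag{10}$$

Let $y=(u,r)=\eta2^{-k}\sum_st_s(f_s,\delta)$. By (10), $\mathbb E\langle x,y\rangle\ge\eta V$. By Lemma 6, $\mathbb E\|y\|^2\le\eta V$. Cauchy–Schwarz then gives $\eta V\le\nu\sqrt{\eta V}$, so $\mathbb E\|y\|^2\le\eta V\le\nu^2$. This is the first claim.

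For each fixed $f$ we have $\mathbb EQ_sf^2\le\|f\|^2$. The choice of $f_s$ and Jensen's inequality therefore give $V\ge\nu^2/2$. Hence

$$\mathbb E\|x-y\|^2\le\nu^2-2\eta V+\eta V\le(1-\eta/2)\nu^2.$$

Let $\xi=\sup_f|(P-P')[auf]|$. By (10) and the update rule,

$$L'(f)-\beta'\le\langle x-y,(f,\delta)\rangle+\xi,$$

so $\nu(L',\beta',\delta)\le\|x-y\|+\xi/\delta$. The second batch is independent of $u$, so (9) gives

$$(\mathbb E\xi^2)^{1/2}\le2J\nu/\sqrt N=\eta\delta\nu/8.\tag{11}$$

The second claim follows because $\sqrt{1-\eta/2}+\eta/8\le\theta$. ∎

### A.3 Proof of Theorem 2

Now let $\delta=J/\sqrt n$ and $\omega=\omega(\delta)$. If $T=0$, then $n$ is bounded by a universal constant, $\hat g=0$, and $I(0)=\omega(J)\le\sqrt n\,\omega$. So assume $T\ge1$.

The rounds use at most $2\sum_jN_j\le n$ observations. The $\delta_j$ are nondecreasing, with $\delta\le\delta_j\le C\theta^{-j/2}\delta$. Set $\delta_T=\delta_{T-1}$, which exceeds $J$ because $N_{T-1}<10/\theta$.

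Let $\nu_j=\nu(L_j,\beta_j,\delta_j)$. Every $f\in\mathcal F$ has $L(f)\le\omega\max(1,\|f\|/\delta)$, so $\nu_0\le\omega/\delta$. Since $\nu$ is nonincreasing in its last argument, Lemma 7 gives

$$(\mathbb E\nu_j^2)^{1/2}\le\theta^j\omega/\delta.$$

The same bound holds for the root mean squares of $\|u_j\|$ and $r_j$. Summing over $j$ gives $(\mathbb E\|\hat g\|^2)^{1/2}\le C\omega/\delta$.

Next, $L(f)-\langle\hat g,f\rangle=L_T(f)+\sum_j(P_j'-P)[au_jf]$. As $\|f\|\le J\le\delta_T$, we have $L_T(f)\le\beta_T+2\delta_T\nu_T$. Thus

$$I(\hat g)\le2\delta_T\nu_T+\sum_{j<T}(\delta_jr_j+\xi_j).$$

By (11) and the bounds above, each term with index $j$ has root mean square at most $C\theta^{j/2}\omega$. Summing proves the first inequality of the theorem. The second holds because $\omega\le I(g)+\delta\|g\|$ for every $g$. ∎

### A.4 Proof of Corollary 3

Compute $\hat g$ on half of the sample and average $\hat g(Z)Y$ on the other half. Given $\hat g$, the bias is at most $I(\hat g)$ by (6). The variance is at most $2(\sigma^2+J^2)\|\hat g\|^2/n\le4J^2\|\hat g\|^2/n$. Theorem 2 gives the first bound.

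For the second, take $f\in\mathcal F$ with $\|f\|\le\sigma/(4\sqrt n)$. The Gaussian experiments with regressions $f$ and $-f$ have Kullback–Leibler divergence $4n\|f\|^2/\sigma^2\le1/4$. Their total variation distance is therefore below $1/2$, and the two-point bound gives $R^*\ge\psi(f)^2/4$. Hence

$$4R^*\ge\omega\big(\sigma/(4\sqrt n)\big)^2\ge\big(\sigma/(4J)\big)^2\,\omega(J/\sqrt n)^2.\qquad∎$$

## Appendix B. Asymptotics

For $\hat m\in\mathcal F$, write $e=\hat m-m\in2\mathcal F$ and $\hat a=a_{\hat m}$. Taylor's theorem gives

$$\rho_{\hat m}=\rho_m-\hat ae+\Delta,\qquad|\Delta|\le Ke^2/2.$$

Since $|\rho_{\hat m}-\rho_m|\le2J$, we also have $\|g\rho_{\hat m}\|\le(\sigma+2J)\|g\|$ for every function $g$ of $z$. For $g\in\mathcal S$, condition (6) gives

$$P[g\rho_{\hat m}]=-P[\hat age]+P[g\Delta].\tag{12}$$

This identity is the reason the weights must lie in the working model.

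### B.1 Asymptotic linearity

We assume (7) and prove (8).

*Consistency of $\tilde\gamma$.* Let $R=n^{1/8}$. Uniformly over $g\in R\mathcal F$, the criterion of the second step differs from

$$P[a_mg^2]-2\psi(g)=P[a_m(g-\gamma)^2]-P[a_m\gamma^2]$$

by at most

$$R^2\sup_{\mathcal F}|(P_{(2)}-P)[\hat af^2]|+2R\sup_{\mathcal F}|(P_{(2)}-P)h(\cdot,f)|+R^2J^2K\|e\|_4.$$

The first supremum is $O_P(n^{-1/2})$ by symmetrization, contraction and (3). The second is $O_P(n^{-1/2})$ by the Donsker assumption. The last term is $o_P(1)$ by (7). Since $\operatorname{span}\mathcal F$ is dense in $\mathcal S$, we get $\|\tilde\gamma-\gamma\|=o_P(1)$.

Also $|\hat a-a_m|\le\min(1,K|e|)$ and $\gamma\in L_2(P)$. Hence $d=a_m\gamma-\hat a\tilde\gamma$ satisfies $\|d\|=o_P(1)$.

*The modulus of $L$.* By the definition of $\gamma$,

$$L(f)=P[df]+(P_{(3)}-P)[df]+(P_{(3)}-P)h(\cdot,f)-(P_{(3)}-P)[a_m\gamma f].$$

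Let $\delta=J/\sqrt{n/5}$. Restrict to $f\in\mathcal F$ with $\|f\|\le\delta/\sqrt\kappa$, which includes every $f\in\mathcal F$ with $\|f\|_{\hat a}\le\delta$. On this set each term is uniformly $o_P(n^{-1/2})$:

- The first is controlled by Cauchy–Schwarz and the second by (4).
- The third is controlled by asymptotic equicontinuity of $h(\cdot,\mathcal F)$.
- For the fourth, split $a_m\gamma$ into a bounded function and a remainder of arbitrarily small norm. A bounded function times $\mathcal F$ is Donsker (van der Vaart and Wellner, 1996, Example 2.10.10), so equicontinuity applies to it. Inequality (4) controls the remainder.

Thus $\omega(\delta)=o_P(n^{-1/2})$. Applying Theorem 2 conditionally on the first three folds,

$$I(\hat g)=o_P(n^{-1/2}),\qquad\|\hat g\|=o_P(1).$$

*Conclusion.* By (12), the quantity in the fifth step equals $P_{(3)}[h(\cdot,m)+\gamma\rho_m]$ plus

$$P_{(3)}[(\tilde\gamma-\gamma)\rho_m]+(P_{(5)}-P)[\hat g\rho_{\hat m}]+\{L(e)-P[\hat a\hat ge]\}+P_{(3)}[\tilde\gamma\Delta]+P[\hat g\Delta].$$

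The first two terms have conditional mean zero and conditional variance $o_P(1/n)$. The third is at most $2I(\hat g)$ in magnitude. The last two are $O_P(K\|e\|_4^2)$ by Cauchy–Schwarz and Markov's inequality. All five are therefore $o_P(n^{-1/2})$, and averaging over the shifts gives (8). ∎

### B.2 Proof of Theorem 4

Suppose first that we are given a set $\mathcal M\subseteq\mathcal F$ that contains $m$ and satisfies $\|f-m\|_{L_\infty(P)}\le\varepsilon$ for all $f\in\mathcal M$. For $k\ge1$ put

$$t_k=2^{-k}J,\qquad b_k=\lceil2H(t_k/2)\rceil+k+3,\qquad\Gamma(\varepsilon)=\sum_{k:\,t_k<\varepsilon/2}t_k^2b_k.$$

By (5), $\Gamma(\varepsilon)\to0$ as $\varepsilon\to0$.

We recursively construct estimators $\hat m_N\in\mathcal M$ from $N$ observations, without using the value of $\varepsilon$. We will show that, when $\varepsilon$ is small enough,

$$\mathbb E\|\hat m_N-m\|_4^4\le C_1\Gamma(\varepsilon)/N\le1/N\quad\text{for all }N\ge1.\tag{13}$$

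Here $C_1$, and $A$ below, depend only on $J,\kappa,K,\sigma$. Fix $N$ and assume that the bound $1/N'$ holds at every size $1\le N'<N$.

*From pilots to linear functionals.* Let $\varphi$ be a bounded function of $z$, let $\bar f\in\mathcal F$, and put $\zeta=P[\varphi(m-\bar f)]$. We claim that from any $0\le q<N$ observations we can estimate $\zeta$ with

$$\mathbb E(\hat\zeta-\zeta)^2\le A^2\|\varphi\|^2/(q+1).\tag{14}$$

If $q<4$, take $\hat\zeta=0$, which suffices because $|\zeta|\le2J\|\varphi\|$. Otherwise form four folds of size $q'=\lfloor q/4\rfloor\ge(q+1)/8$. Compute $\hat m=\hat m_{q'}$ on the first. Set $L(f)=P_{(2)}[\varphi f]$, and apply Theorem 2 with weight $\hat a$ on the third. Let

$$\hat\zeta=P_{(2)}[\varphi(\hat m-\bar f)]+P_{(4)}[\hat g\rho_{\hat m}].$$

By (12),

$$\hat\zeta-\zeta=(P_{(2)}-P)[\varphi(m-\bar f)]+\{L(e)-P[\hat a\hat ge]\}+(P_{(4)}-P)[\hat g\rho_{\hat m}]+P[\hat g\Delta].$$

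With $\delta=J/\sqrt{q'}$, the modulus satisfies $\omega(\delta)\le\delta\|\varphi\|/\sqrt\kappa+\sup_{\mathcal F}|(P_{(2)}-P)[\varphi f]|$. So (4) and Theorem 2 give

$$\mathbb E[I(\hat g)^2\mid\hat m]\lesssim\|\varphi\|^2/q',\qquad\mathbb E[\|\hat g\|^2\mid\hat m]\lesssim\|\varphi\|^2.$$

The first three error terms thus have second moments of order $\|\varphi\|^2/q'$. The fourth has second moment at most $K^2\,\mathbb E[\|\hat g\|^2\|e\|_4^4]$, which is of the same order by the induction hypothesis. This proves (14).

*From linear functionals to pilots.* Let $\mathcal N_k\subseteq\mathcal M$ be a $t_k$-net of $\mathcal M$ in supremum norm with at most $e^{H(t_k/2)}$ elements, and let $\Pi_k$ map to a nearest element. For $f,f'\in\mathcal N_k$ define

$$\varphi=\operatorname{sign}(f-f')\,1\{|f-f'|>4t_k\},\qquad p=P\varphi^2,\qquad\zeta_k(f,f')=P\Big[\varphi\Big(m-\frac{f+f'}2\Big)\Big].$$

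Then

$$\zeta_k(f,f')\ge t_kp\ \text{ if } f=\Pi_km,\qquad\zeta_k(f,f')\le-t_kp\ \text{ if }f'=\Pi_km.\tag{15}$$

For each $k$, split the sample into $b_k$ blocks of size $\lfloor N/b_k\rfloor$. Apply (14) on each block, and let $\hat\zeta_k(f,f')$ be the median of the results. Each block estimate has mean squared error at most $A^2pb_k/N$.

Let $\Xi$ be the least number such that

$$|\hat\zeta_k(f,f')-\zeta_k(f,f')|\le\Xi\sqrt{pb_k/N}\quad\text{for all }k,f,f'.$$

Pairs with $p=0$ have zero error almost surely. For any other pair and $x\ge2e$, a median error above $xA\sqrt{pb_k/N}$ requires such an error in at least half of the blocks. By Chebyshev's inequality this has probability at most $(2/x)^{b_k}$. There are at most $e^{b_k-k}$ pairs at level $k$, so

$$\Pr(\Xi>xA)\le\sum_ke^{-k}(2e/x)^{b_k}\le(2e/x)^4.$$

Hence $\mathbb E\,\Xi^2\le CA^2$.

Define $\hat m_N$ to minimize, over $g\in\mathcal M$,

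$$D(g)=\sum_kt_k^3\max_{f\in\mathcal N_k}\hat\zeta_k(f,\Pi_kg).$$

Terms with $b_k>N$ vanish, so $D$ takes finitely many values and the minimum is attained. At levels with $t_k\ge\varepsilon/2$ every pair has $p=0$, so those terms vanish almost surely. At the remaining levels we use

$$\Xi\sqrt{pb_k/N}\le\frac{t_kp}2+\frac{\Xi^2b_k}{2t_kN}.$$

Let $p_k$ be the value of $p$ for the pair $(\Pi_km,\Pi_k\hat m_N)$. By (15),

$$\frac12\sum_kt_k^4p_k-\frac{\Xi^2\Gamma(\varepsilon)}{2N}\le D(\hat m_N)\le D(m)\le\frac{\Xi^2\Gamma(\varepsilon)}{2N}.$$

Now $P(|\hat m_N-m|>6t_k)\le p_k$, and $|\hat m_N-m|\le2J<6t_1$. Summing over dyadic levels,

$$\|\hat m_N-m\|_4^4\le12^4\sum_kt_k^4p_k\le2\cdot12^4\,\Xi^2\,\Gamma(\varepsilon)/N.$$

Taking expectations gives the first inequality of (13). The second holds once $C_1\Gamma(\varepsilon)\le1$, which closes the induction. For $N<16$ no earlier estimator is used, so no separate base case is needed.

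*Finding $\mathcal M$.* Use half of the sample, with average $P'$, and write $\ell_f=\ell(\cdot,f(\cdot))$. Let

$$\mathcal M=\{f\in\mathcal F:P'\ell_f\le\inf_{g\in\mathcal F}P'\ell_g+n^{-1/4}\}.$$

We have $\ell_f-\ell_m=-\rho_m(f-m)+G(\cdot,f-m)$, where $G(o,x)\ge\kappa x^2/2$, $G(o,0)=0$, and $G(o,\cdot)$ is $2J$-Lipschitz on $[-2J,2J]$. By (6), $P(\ell_f-\ell_m)\ge\kappa\|f-m\|^2/2$. By (4) and contraction,

$$\sup_{f\in\mathcal F}|(P'-P)(\ell_f-\ell_m)|=O_P(n^{-1/2}).$$

So, with probability tending to one, $m\in\mathcal M$ and $\sup_{\mathcal M}\|f-m\|^2\le4n^{-1/4}/\kappa$.

By (5), every sequence in $\mathcal F$ has a uniformly convergent subsequence. Convergence to $m$ in $L_2(P)$ within $\mathcal F$ therefore implies convergence in $L_\infty(P)$. On the event above, $\mathcal M$ thus meets our assumptions for a deterministic sequence $\varepsilon_n\to0$. Applying (13) on the other half of the sample gives $\|\hat m-m\|_4^4=o_P(1/n)$. ∎

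### B.3 Regularity and efficiency

Extend $h$ to $\mathcal S$ by continuity. For a bounded mean-zero score $s$, let $dP_t=(1+ts)\,dP$. By strong convexity, for small $t$ the loss has a minimizer $m+e_t\in\mathcal S$ under $P_t$. Its first-order condition is

$$P_t[\bar a_te_tf]=t\,P[sf\rho_m]\quad\text{for all }f\in\mathcal S,\qquad\bar a_t=\int_0^1a_{m+xe_t}\,dx.$$

Taking $f=e_t$ gives $\|e_t\|=O(t)$. It follows that $\|\gamma\{(1+ts)\bar a_t-a_m\}\|\to0$. Taking $f=\gamma$ then gives $\psi(e_t)=tP[s\gamma\rho_m]+o(t)$. Hence

$$P_th(\cdot,m+e_t)-Ph(\cdot,m)=\psi(e_t)+tP[s\,h(\cdot,m)]+O(t^2)=tP[s\iota]+o(t).$$

Bounded scores form a dense subspace of the mean-zero square-integrable functions, so $\iota$ is the efficient influence function. An estimator that is asymptotically linear with this influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23). This completes the proof of Theorem 1. ∎

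## Appendix C. Proof of Proposition 5

Within the cell $X_i=x$, let $N_x$ be the count, $S_x=\sum W_i\xi(W_i)$ and $V_x=\sum W_i^2$. Given the $X_i$, the $S_x$ are independent sums of symmetric $\pm2$ variables. Also $V_x=5N_x/2-3S_x/4\in[N_x,4N_x]$.

The weighting problem separates over cells. Its solution is $\hat\gamma_i=W_iN_x/(V_x+\lambda_x)$, where $\lambda_x=\lambda x^{1/4}$. Write $\hat m-m=w\,d_x$, and note that $d_x\ge0$ in both cases. Then

$$\hat\psi_{AML}-\frac1n\sum_i\tau(X_i)=\sum_x\frac{N_x}n\,\frac{S_x+\lambda_xd_x}{V_x+\lambda_x}.$$

The part involving $S_x$ has conditional variance at most $\sum_x4N_x/n^2=4/n$. With $G_x=5N_x/2+\lambda_x$, symmetry of $S_x$ gives

$$\mathbb E\Big[\frac{S_x}{V_x+\lambda_x}\Bigm|X_1,\dots,X_n\Big]=\mathbb E\Big[\frac{3S_x^2/4}{G_x^2-9S_x^2/16}\Bigm|X_1,\dots,X_n\Big]\ge\frac{3N_x}{G_x^2}.$$

Therefore

$$\hat\psi_{AML}-\psi(m)\ge\frac1n\sum_x\Big\{\frac{3N_x^2}{G_x^2}+\frac{N_x\lambda_xd_x}{4N_x+\lambda_x}\Big\}-O_P(n^{-1/2}),$$

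and every summand is nonnegative.

Consider the cells with $\sqrt n<x\le(c_0n/2)^{8/15}$. Each has $\mathbb EN_x\ge2x^{3/4}$. By Chernoff's bound, all of them have $N_x\ge x^{3/4}$ with probability tending to one.

If $\lambda_x\le N_x$, the first term of the summand is at least $12/49$. In case (a) this holds in all these cells once $n$ is large. If $\lambda_x>N_x$ in case (b), then $d_x=x^{-3/4}/3$, and the second term is at least $N_xd_x/5\ge1/15$.

The number of these cells is of order $n^{8/15}$. The error is therefore at least $cn^{-7/15}-O_P(n^{-1/2})$ for some $c>0$. ∎
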